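# R2-B2 without Confidence Bands: A Short Proof of No-Regret Learning in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main guarantee for *recursive reasoning-based Bayesian optimization* (R2-B2), due to Dai et al. (2020): an agent reasoning at level $k\ge2$, one level above its opponent, has regret at most $\sqrt{C_1T\beta_T\gamma_T}$ with probability at least $1-\delta$. Existing proofs first enclose the unknown payoffs in confidence intervals and then convert the intervals into a regret bound. We show that the intervals can be skipped. The acquisition function, a mean plus a multiple of a standard deviation, is subadditive and can be applied to the regret itself. One Gaussian tail bound and the classical determinant estimate then finish the proof. Every constant is kept, and the bound holds for all $T$ at once against the best response in each iteration. The same inequality handles level-$1$ reasoning against a fixed comparator.

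## 1. Introduction

Learning agents often meet repeatedly without knowing their own payoff functions. For example, an *attacker* $\mathcal A$ may keep perturbing the input of a classifier while a *defender* $\mathcal D$ keeps transforming it, and each sees only a noisy score after every attempt. In *Bayesian optimization* (BO), an agent models its payoff by a *Gaussian process* (GP) and selects actions using the *GP-upper confidence bound* (GP-UCB) of Srinivas et al. (2010). The R2-B2 algorithm of Dai et al. (2020) combines this rule with recursive reasoning: the agent simulates its opponent and maximizes GP-UCB against the simulated action. Their main result (their Theorem 3) bounds the regret of an agent at level $k\ge2$ facing an agent at level $k-1$.

Their proof, like the shortest alternative that we know (Krause & Ong, 2011), follows four lemmas of Srinivas et al. The first places the payoffs in a confidence band. The second converts the band into a regret bound, using its upper edge at the optimal action and its lower edge at the selected action. The last two add up the widths by way of the information gain. In a game, the band also has to be chosen with care, because it cannot cover all joint actions (Section 4.1). Yet the theorem concerns only *differences* of payoffs. Do the payoffs need to be located at all?

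They do not. The expression "mean plus $\beta_t^{1/2}$ standard deviations" makes sense for any random variable, and it is subadditive. Applied to the instantaneous regret, it is at most twice the exploration bonus of the selected action. Since that regret is Gaussian, it rarely exceeds this value.

This paper turns that observation into a complete proof (Section 3.2 and Appendix B). A single inequality replaces the confidence band and its conversion. The summation over iterations is classical, and we include its proof. We also treat level-$1$ reasoning (Section 3.3) and give three examples that mark the limits of the statements (Section 4).

## 2. Background and Problem Formulation

We use the model of Dai et al. with lighter notation. The action spaces $\mathcal X_1$ of $\mathcal A$ and $\mathcal X_2$ of $\mathcal D$ are discrete, and $\mathcal X_1$ is finite. The payoff function $f$ of $\mathcal A$ is drawn from a centered GP on $\mathcal X_1\times\mathcal X_2$ with kernel $\kappa\le1$. In iteration $t$, the agents simultaneously select $q_t=(x_t,z_t)$, and $\mathcal A$ observes $y_t=f(q_t)+\epsilon_t$. Here $\epsilon_t\sim\mathcal N(0,\lambda)$ is fresh independent noise with variance $\lambda>0$. Past actions and observed payoffs are public.

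The instantaneous regret against an action $x$ and the *external regret* of $\mathcal A$ are
$$
\Delta_t(x)\triangleq f(x,z_t)-f(x_t,z_t),\qquad R_T\triangleq\max_{x\in\mathcal X_1}\sum_{t=1}^T\Delta_t(x).
$$

Let $K_t\triangleq[\kappa(q_i,q_j)]_{i,j\le t}$ and $\kappa_t(q)\triangleq[\kappa(q_i,q)]_{i\le t}$. The usual GP posterior $\Pi_t$ has mean and variance
$$
\mu_t(q)=\kappa_t(q)^\top(K_t+\lambda I)^{-1}y_{1:t},\qquad
\sigma_t^2(q)=\kappa(q,q)-\kappa_t(q)^\top(K_t+\lambda I)^{-1}\kappa_t(q). \tag{1}
$$
The history $\mathcal H_t$ consists of both agents' actions and $\mathcal A$'s observed payoffs up to iteration $t$. As in Dai et al. (Section 2 and Appendix A.1), $\Pi_t$ is the posterior given this history:

**(B)** The conditional law of $f$ given $\mathcal H_t$ is $\Pi_t$.

We label this part of their model because it cannot be dropped (Section 4.2). Equivalently, $f$ has law $\Pi_{t-1}$ given $\mathcal G_t\triangleq(\mathcal H_{t-1},q_t)$. Appendix A checks this equivalence and lists standard cases where (B) holds.

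Fix $\delta\in(0,1)$. The GP-UCB acquisition function of $\mathcal A$ is
$$
\alpha_t(q)\triangleq\mu_{t-1}(q)+\beta_t^{1/2}\sigma_{t-1}(q),\qquad
\beta_t\triangleq2\log\frac{|\mathcal X_1|t^2\pi^2}{3\delta}.
$$
The defender forms its own acquisition function in the same way for its payoff function $f_2$. Finally,
$$
\gamma_T\triangleq\sup_{q_1,\dots,q_T}\tfrac12\log\det(I+\lambda^{-1}K_T),\qquad
C_1\triangleq\frac{8}{\log(1+\lambda^{-1})},
$$
where $\gamma_T$ is the *maximum information gain*.

## 3. Regret Analysis of R2-B2

### 3.1 GP-UCB of a Random Variable

For a square-integrable random variable $Z$, define
$$
U_t[Z]\triangleq\mathbb E[Z\mid\mathcal G_t]+\beta_t^{1/2}\operatorname{Var}(Z\mid\mathcal G_t)^{1/2}. \tag{2}
$$
Then $U_t[f(q)]=\alpha_t(q)$, so $U_t$ extends the acquisition function from payoffs to other random variables. Means add and standard deviations obey the triangle inequality, so
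$$
U_t[Z+Z']\le U_t[Z]+U_t[Z']. \tag{3}
$$
Both results below come from evaluating $U_t$ at the regret.

### 3.2 Level-$k\ge2$ Strategy

In R2-B2, a level-$0$ agent plays a mixed strategy. A level-$1$ agent maximizes its acquisition function averaged over the opponent's level-$0$ strategy. A level-$k$ agent with $k\ge2$ computes the opponent's level-$(k-1)$ action and maximizes its acquisition function against that action. Ties are broken by a fixed rule. If $\mathcal D$ does reason at level $k-1$, the action computed by $\mathcal A$ is the one that $\mathcal D$ plays, so
$$
\alpha_t(x,z_t)\le\alpha_t(x_t,z_t)\qquad\text{for all }x\in\mathcal X_1. \tag{4}
$$
This is the only property of the recursion needed for the main result (proved in Appendix B):

**Theorem 1.** *Suppose that $\mathcal A$ and $\mathcal D$ run R2-B2 at levels $k\ge2$ and $k-1$, or more generally that (4) holds in every iteration. Then, with probability at least $1-\delta/2$, for all $T\ge1$,*
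$$
R_T\le\sum_{t=1}^T\max_{x\in\mathcal X_1}\Delta_t(x)\le\sqrt{C_1T\beta_T\gamma_T}.
$$

Theorem 1 contains Theorem 3 of Dai et al., with the same $\beta_t$, $C_1$ and $\gamma_T$. Its proof never asserts that a payoff is close to its posterior mean. The only events it considers say that a regret is large.

### 3.3 Level-$k=1$ Strategy

Suppose now that $\mathcal D$ draws $z_t$, with fresh randomness, from a mixed strategy $\mathcal P_t$ known to $\mathcal A$. We count $\mathcal P_t$ as part of $\mathcal D$'s move in $\mathcal G_t$ and $\mathcal H_t$. It may depend on the past, and $\mathcal P_1$ is fixed. At level $1$,
$$
x_t\in\arg\max_{x\in\mathcal X_1}\sum_z\mathcal P_t(z)\,\alpha_t(x,z). \tag{5}
$$
Let $\mathbb E_{\mathcal D}\triangleq\mathbb E[\,\cdot\mid f,(\epsilon_t)_{t\ge1}]$ denote the expectation over $\mathcal D$'s history. The next result (proved in Appendix C) is not needed for Theorem 1.

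**Theorem 2.** *Suppose that $\mathcal A$ follows (5), and fix $T\ge1$. Then, with probability at least $1-\delta$,*
$$
\max_{x\in\mathcal X_1}\mathbb E_{\mathcal D}\sum_{t=1}^T\Delta_t(x)\le\sqrt{C_1T\beta_T\gamma_T}.
$$

Dai et al. state their Theorem 2 with the maximum inside the expectation. Section 4.3 shows that this form can fail.

Both theorems cover games with more than two agents, by letting $z_t$ be the joint action of the others. Theorem 1 applies when $\mathcal A$ can compute all their actions, and Theorem 2 applies when some of them randomize according to known strategies.

## 4. Examples and Discussion

The examples in this section explain the form of our statements. The proofs of the theorems do not use them.

### 4.1 A Band over All Joint Actions

Lemma 1 of Dai et al. asserts that, with probability at least $1-\delta$, the inequality $|f-\mu_{t-1}|\le\beta_t^{1/2}\sigma_{t-1}$ holds at all joint actions and times. Let the values of $f$ be independent copies of $\xi\sim\mathcal N(0,1)$. At $t=1$, the band holds with probability
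$$
\Pr(|\xi|\le\beta_1^{1/2})^{|\mathcal X_1||\mathcal X_2|}.
$$
This tends to $0$ as $|\mathcal X_2|$ grows, because $\beta_1$ does not depend on $\mathcal X_2$. Their proof for level $k\ge2$ can be repaired by restricting the band to $z=z_t$. The issue does not arise in Appendix B.

### 4.2 A Better-Informed Defender

If $\mathcal D$'s actions reveal information about $f$ that (1) ignores, then (B) fails, and the regret bound can fail with it. Let $\theta\sim\mathcal N(0,I_d)$ and
$$
\mathcal X_1=\{0,1\},\qquad\mathcal X_2=\{\pm d^{-1/2}\}^d,\qquad f_2(x,z)=-f(x,z)=x\langle\theta,z\rangle .
$$
Give $\mathcal D$ independent noise of variance $1$. Take $T=d^2$, $\delta=0.1$, and reasoning levels $3$ and $2$.

First consider an auxiliary game in which $\mathcal A$ always plays $1$ and $\mathcal D$ maximizes its acquisition function against $1$. Theorem 1 applies to $\mathcal D$ in this game. Its exploration parameter is $O(d)$, and its information gain is at most $\frac d2\log(1+T)$. So its regret is $O(d^2\sqrt{\log d})$ with probability at least $0.95$. Also, $\max_z\langle\theta,z\rangle=\|\theta\|_1/\sqrt d\ge\frac34\sqrt d$ with probability tending to $1$. Hence, for large $d$, with probability at least $0.94$,
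$$
R_T\ge\sum_{t=1}^T\Delta_t(0)=\sum_{t=1}^T\langle\theta,z_t\rangle\ge\tfrac12d^{5/2}.
$$
On the other hand, Hadamard's inequality gives $\gamma_T\le\frac T2\log(1+\lambda^{-1})$. Thus $\sqrt{C_1T\beta_T\gamma_T}\le2T\beta_T^{1/2}=O(d^2\sqrt{\log d})$, uniformly in $\lambda$.

Now fix a large $d$ and let $\lambda\to\infty$. In the auxiliary game, (1) gives $\mu_{t-1}(1,z)\to0$ and $\sigma_{t-1}(1,z)\to1$ in probability for all $z$ and $t\le T$, while $\alpha_t(0,z)=0$. With probability tending to $1$, every level $k\ge1$ therefore tells $\mathcal A$ to play $1$ throughout, and the R2-B2 game coincides with the auxiliary game. For large $\lambda$, the bound fails with probability at least $0.9$.

There is a simple remedy when $(f,f_2)$ is jointly Gaussian and the two agents have independent Gaussian noises. The attacker can compute its posterior from *both* agents' observed payoffs. That posterior is Gaussian, with variance at most that in (1). Appendix B then applies with the equality in (7) replaced by "$\ge$".

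### 4.3 The Hindsight Comparator at Level $1$

Let $\mathcal X_1=\{\pm1\}^T$, $\mathcal X_2=\{\pm e_1,\dots,\pm e_T\}$, and $f(x,z)=\theta\langle x,z\rangle$ with $\theta\sim\mathcal N(0,1)$. Let $\mathcal P_t$ be uniform on $\{\pm e_t\}$ and $\delta=0.01$. The best action in hindsight earns $|\theta|T$, while $\mathcal A$ earns $0$ in expectation. So $\mathbb E_{\mathcal D}R_T=|\theta|T$.

Here $\beta_T/T\to2\log2$ as $T\to\infty$. Also $\gamma_T=\frac12\log(1+T/\lambda)$, so $C_1\gamma_T\to4$ as $\lambda\to0$. Since $\sqrt{8\log2}<2.4$, taking $T$ large and then $\lambda$ small makes $\sqrt{C_1T\beta_T\gamma_T}<2.4\,T$. But $\Pr(|\theta|>2.4)>0.016>\delta$. The maximum in Theorem 2 therefore cannot be moved inside the expectation.

## 5. Related Work

Dai et al. (2020) introduced R2-B2 and its regret bounds, building on the cognitive hierarchy model (Camerer et al., 2004) and on no-regret learning in games with GP models (Sessa et al., 2019). Under (4), the opponent's action acts as a context and R2-B2 becomes the contextual GP-UCB algorithm of Krause & Ong (2011). Their analysis, adapted from Lemmas 5.1–5.4 of Srinivas et al. (2010), is the closest earlier proof. That approach also gives uniformity in $T$ and comparison with each iteration's best response, so our contribution to Theorem 1 is the proof.

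Later analyses use one-sided intervals (Takeno et al., 2023), separate confidence levels at the optimal and selected actions (Wang et al., 2026), or the smallest band that covers the function (Zheng, 2026). These still bound the payoffs first. Hoffman et al. (2013) bound a gap by an upper confidence bound minus a lower one. Confidence bounds placed directly on differences are familiar in best-arm identification (Soare et al., 2014).

Inequality (3) is known in risk theory as the subadditivity of value at risk for jointly Gaussian variables (Artzner et al., 1999). We are not aware of its earlier use to remove the confidence lemma from the analysis of GP-UCB. The estimate (7) is not new: it is the determinant form of the argument of Dani et al. (2008) and Srinivas et al. (2010). Bounding the expected excess over an upper confidence bound, as in Appendix C, follows Russo & Van Roy (2014).

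## 6. Conclusion and Future Work

This paper proves the main regret bound of R2-B2 by applying GP-UCB to the regret itself. Doing so removes the confidence band from an already short argument at no cost in the constants, and it extends to mixed strategies by averaging. We have not revisited the R2-B2-Lite variant. It would also be useful to know which guarantees survive when the opponent's actions reveal a limited amount of information about $f$.

## Appendix A. More Background

This appendix records two facts about the model. The confidence-band proof relies on the same conditioning.

**The two forms of (B).** Let $\ell_t(f)\triangleq\exp(-(y_t-f(q_t))^2/(2\lambda))$. By Bayes' rule, the law of $f$ given $\mathcal H_t$ is its law given $\mathcal G_t$ reweighted by $\ell_t$. Likewise, $\Pi_t$ is $\Pi_{t-1}$ reweighted by $\ell_t$. Since $\ell_t>0$, the reweighting is invertible. So the law given $\mathcal H_t$ is $\Pi_t$ exactly when the law given $\mathcal G_t$ is $\Pi_{t-1}$.

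**Standard cases.** Suppose that all moves are functions of $\mathcal A$'s earlier observed payoffs and of a random element $V$ independent of $(f,(\epsilon_t)_t)$. Given $V$, the likelihood of $y_{1:t}$ is proportional to $\prod_{i\le t}\ell_i(f)$. The law of $f$ given $(V,y_{1:t})$ is therefore $\Pi_t$. This depends only on $\mathcal H_t$, so (B) follows.

This covers games where $f_2$ and $\mathcal D$'s noise are independent of $f$ and $\mathcal A$'s noise. It also covers common-payoff and constant-sum games in which $\mathcal D$ observes $y_t$ or a constant minus $y_t$.

## Appendix B. Proof of Theorem 1

Write $s_t\triangleq\sigma_{t-1}(q_t)\in[0,1]$. For every $t\ge1$ and $x\in\mathcal X_1$,
$$
U_t[\Delta_t(x)]
\overset{\text{(a)}}{\le}U_t[f(x,z_t)]+U_t[-f(q_t)]
\overset{\text{(b)}}{\le}U_t[f(q_t)]+U_t[-f(q_t)]
\overset{\text{(c)}}{=}2\beta_t^{1/2}s_t. \tag{6}
$$
Here (a) is subadditivity (3), (b) is the selection rule (4), and in (c) the two means cancel.

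Given $\mathcal G_t$, the variable $\Delta_t(x)$ is Gaussian, possibly constant. It therefore exceeds $U_t[\Delta_t(x)]$ with probability at most $e^{-\beta_t/2}=3\delta/(|\mathcal X_1|\pi^2t^2)$. These probabilities sum over $x$ and $t$ to $\delta/2$. So, with probability at least $1-\delta/2$, we have $\max_x\Delta_t(x)\le2\beta_t^{1/2}s_t$ for all $t$.

Next, for any sequence of joint actions,
$$
e^{2\gamma_T}\ge\det(I+\lambda^{-1}K_T)
\overset{\text{(d)}}{=}\prod_{t=1}^T(1+\lambda^{-1}s_t^2)
\overset{\text{(e)}}{\ge}(1+\lambda^{-1})^{\sum_{t=1}^Ts_t^2}. \tag{7}
$$
Step (d) holds because, by (1), the Schur complement of $K_{t-1}+\lambda I$ in $K_t+\lambda I$ is $\lambda+s_t^2$. Step (e) is Bernoulli's inequality with exponent $s_t^2\in[0,1]$.

Taking logarithms gives $4\sum_{t\le T}s_t^2\le C_1\gamma_T$. By the Cauchy–Schwarz inequality and $\beta_t\le\beta_T$,
$$
\sum_{t=1}^T2\beta_t^{1/2}s_t\le\Big(C_1\gamma_T\sum_{t=1}^T\beta_t\Big)^{1/2}\le\sqrt{C_1T\beta_T\gamma_T}. \tag{8}
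$$
Since $R_T\le\sum_{t\le T}\max_x\Delta_t(x)$, the theorem follows. ∎

## Appendix C. Proof of Theorem 2

In this appendix, $U_t$ is defined by conditioning on $(\mathcal H_{t-1},\mathcal P_t)$. This determines $x_t$, and by the tower property $f$ still has conditional law $\Pi_{t-1}$. Put
$$
\bar\Delta_t(x)\triangleq\sum_z\mathcal P_t(z)\big[f(x,z)-f(x_t,z)\big],\qquad
\bar s_t\triangleq\sum_z\mathcal P_t(z)\,\sigma_{t-1}(x_t,z).
$$
The functional $U_t$ is subadditive and positively homogeneous, so (5) gives the averaged form of (6):
$$
U_t[\bar\Delta_t(x)]\le\sum_z\mathcal P_t(z)\big(U_t[f(x,z)]+U_t[-f(x_t,z)]\big)\le2\beta_t^{1/2}\bar s_t. \tag{9}
$$
Since $z_t$ is drawn with fresh randomness, $\mathbb E_{\mathcal D}\Delta_t(x)=\mathbb E_{\mathcal D}\bar\Delta_t(x)$ and $\mathbb E_{\mathcal D}s_t=\mathbb E_{\mathcal D}\bar s_t$.

Let $c\triangleq\sqrt{C_1\gamma_T}$. Applying (7) to a sequence starting at $q$ shows that $2\sigma_0(q)\le c$ for every $q$. Hence $2\bar s_t\le c$, and $\bar\Delta_t(x)$ is conditionally Gaussian with standard deviation at most $c$.

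If $T=1$, then $\mathbb E_{\mathcal D}\Delta_1(x)=\bar\Delta_1(x)$. The claim follows from (9) and the tail and union bounds of Appendix B.

For $T\ge2$, define the total excess
$$
W\triangleq\sum_{t=1}^T\sum_{x\in\mathcal X_1}\big(\bar\Delta_t(x)-U_t[\bar\Delta_t(x)]\big)^+ .
$$
For $\xi\sim\mathcal N(0,1)$ and $b>0$,
$$
\mathbb E(\xi-b)^+\le e^{-b^2/2}\int_0^\infty ue^{-bu}\,du=b^{-2}e^{-b^2/2}.
$$
Summing with $b=\beta_t^{1/2}$ gives $\mathbb EW\le c\delta/(2\beta_1)$. By Markov's inequality, $\mathbb E_{\mathcal D}W\le c/(2\beta_1)$ with probability at least $1-\delta$. On this event, (9) and the first inequality of (8) give, for every $x$,
$$
\mathbb E_{\mathcal D}\sum_{t=1}^T\Delta_t(x)
\le\mathbb E_{\mathcal D}\Big[\sum_{t=1}^T2\beta_t^{1/2}s_t+W\Big]
\le c\Big(\sum_{t=1}^T\beta_t\Big)^{1/2}+\frac{c}{2\beta_1}. \tag{10}
$$

It remains to absorb the last term. Since $T^T/T!\ge2^{T-1}$ and $T\ge2$,
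$$
T\beta_T-\sum_{t=1}^T\beta_t=4\log(T^T/T!)\ge T.
$$
Since $\beta_1>2$, we also have $\beta_T=\beta_1+4\log T\le2T\beta_1\le T\beta_1^2$. Therefore
$$
\sqrt{T\beta_T}-\Big(\sum_{t=1}^T\beta_t\Big)^{1/2}\ge\frac{T}{2\sqrt{T\beta_T}}\ge\frac1{2\beta_1}.
$$
So the right side of (10) is at most $c\sqrt{T\beta_T}=\sqrt{C_1T\beta_T\gamma_T}$. ∎
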